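\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newcommand{\h}[1]{\widehat{#1}}
\newcommand{\wt}{\widetilde}
\newcommand{\e}{\epsilon}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\coeff}{\binom{N-1}{s-1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Convergence of Empirical Equilibria\\
in Generalized Second Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mohri and Mu\~noz Medina that
the equilibrium bids of a generalized second price auction, computed
from $n$ sampled valuations, converge to the true equilibrium bids. In
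quantile coordinates, the linear system for the empirical bids is
exactly the continuous equilibrium equation, with the empirical
quantile function as data, averaged over $n$ equal intervals. This
identity leads to a deterministic error bound, and the theorem follows
from one application of the Dvoretzky-Kiefer-Wolfowitz inequality. The
argument also removes a factor $\log^3 n$ from the rate and requires no
bound on the density of the valuations or on the derivatives of the
bidding function.
\end{abstract}

\section{INTRODUCTION}

In a Generalized Second-Price (GSP) auction, advertising slots are
handed out in decreasing order of the bids and each advertiser pays,
per click, the bid just below her own. Bidding truthfully is in general
not optimal, so predictions about this auction rest on an equilibrium
analysis.

\citet{EOS} and \citet{Varian} carried out such an analysis for
publicly known valuations. For private valuations drawn independently
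from a distribution $F$, \citet{Gomes} characterized the efficient
symmetric equilibrium $\beta$ by an integral equation. Advertisers,
however, can at best estimate $F$. This led \citet{MM} to study the
bidding function $\h\beta$ associated with the empirical distribution
of $n$ samples. Their main result states that, under three regularity
assumptions, $\h\beta$ is within $O(\log^3 n/\sqrt n)$ of $\beta$ at
every sample point with high probability.

Their proof, which takes up most of a long appendix, treats the
equations for $\h\beta$ as a noisy quadrature rule on a random grid for
an integral equation whose kernel vanishes at the origin. We show that
these difficulties can be avoided by indexing advertisers by their
quantiles. The grid is then uniform, the kernel is a fixed polynomial,
and the discrete equations are exact averages. Since a weighted average
does not depend on the total size of its weights, a single estimate
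covers all sample points, including those near the origin.

Section~\ref{sec:model} defines the auction and the empirical bids.
Section~\ref{sec:previous} states the theorem to be proved and the
origin of the ideas we use. We establish the averaging identity in
Section~\ref{sec:quantile} and deduce the theorem, in a sharper form,
in Section~\ref{sec:convergence}.

\section{MODEL}
\label{sec:model}

We work in the setting of \citet[Section~5]{MM}. There are $N\ge2$
advertisers and $S\le N$ slots with position factors
$c_1>\dots>c_S>0$, and we set $c_s=0$ for $s>S$. Valuations and bids
lie in $[0,1]$. Advertisers are ranked by bid, with ties broken
uniformly at random. The advertiser in position $s$ receives $c_s$
clicks and pays for each the next bid in the ranking, or nothing if
she is last.

Let valuations be i.i.d.\ with distribution $H$. An \emph{efficient
symmetric equilibrium} is a strictly increasing bidding function that
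prescribes a best response for every valuation $v\in[0,1]$ when all
rivals use it. Let $A_H(v)$ be the expected number of clicks of an
advertiser with valuation $v$ when the ranking is by valuation. Her
expected payment in such an equilibrium is given by the identity of
\citet{Myerson}:
\begin{equation}
\label{eq:myerson}
P(v)=vA_H(v)-\int_0^v A_H(y)\,dy .
\end{equation}
Indeed, her utility $U(v)=\max_y\,[vA_H(y)-P(y)]$ is convex with
subgradient $A_H(v)$ at $v$, and $U(0)=0$ because a zero bid costs
nothing. Hence $U(v)=\int_0^vA_H$.

Throughout, the true distribution $F$ has no atoms and is strictly
increasing on $[0,1]$, and its efficient symmetric equilibrium $\beta$
is continuous. Let $0<v_1<\dots<v_n$ be an ordered i.i.d.\ sample from
$F$ (the inequalities are strict almost surely) and let $\h F$ be its
empirical distribution function.

Suppose that valuations are drawn from $\h F$ and that the ranking is
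by valuation. Let $\M_{ij}(s)$ be the probability that an advertiser
with valuation $v_i$ obtains slot $s$ and that the next advertiser has
valuation $v_j$. Consider the system
\begin{equation}
\label{eq:linear}
\M\bbeta=\uu,\qquad \M=\sum_{s=1}^S c_s\M(s),\qquad
\uu_i=v_iA_{\h F}(v_i)-\int_0^{v_i}A_{\h F}(y)\,dy .
\end{equation}
The matrix $\M$ is lower triangular, and its diagonal is positive since
all advertisers may be tied. Thus the solution $\bbeta$ exists and is
unique. By \eqref{eq:myerson}, an efficient symmetric equilibrium
$\h\beta$ for $\h F$ must satisfy $\h\beta(v_i)=\bbeta_i$. Our bounds
hold for $\bbeta$ whether or not that equilibrium exists, and we write
$\h\beta(v_i)=\bbeta_i$ in either case. The proof needs no closed form
for $\M$ or $\uu$. Appendix~\ref{sec:closed} checks that they agree
with the expressions of \citet{MM}.

\section{PREVIOUS WORK}
\label{sec:previous}

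Let $\Delta\bbeta_i=\bbeta_i-\bbeta_{i-1}$, with $\bbeta_0=0$.
\citet{MM} make three assumptions.

\begin{assumption}
\label{as:dens}
$F$ has a density $f$ with $f>c$ on $[0,1]$, for a constant $c>0$.
\end{assumption}
\begin{assumption}
\label{as:incr}
For all $i$, $\bbeta_i\ge0$ and $\Delta\bbeta_i\le C_0/\sqrt n$, for a
constant $C_0$.
\end{assumption}
\begin{assumption}
\label{as:smooth}
The function $\beta$ is of class $C^2$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~3]{MM}}]
\label{th:MM}
Let $\delta\in(0,1)$ and $q=\frac2c\log\frac{nc}{\delta}\ge1$. Under
Assumptions~\ref{as:dens}--\ref{as:smooth}, with probability at least
$1-\delta$,
\begin{equation}
\label{eq:MM}
\max_i|\h\beta(v_i)-\beta(v_i)|\le
e^C\Big[\frac{\log(2/\delta)^{N/2}}{\sqrt n}\,q^3
+\frac{Cq}{n^{3/2}}\Big],
\end{equation}
where $C$ does not depend on $n$, $\delta$ or the sample.
\end{theorem}

We have made two conventions of the original statement explicit. First,
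$C$ is called universal there, but it absorbs quantities that depend on
$N$ and the position factors (their Proposition~12), on $\sup f$ (their
Lemma~5) and on $\beta$ (their Appendix~E). Our $C$ will depend only on
$N$, the position factors and $C_0$. Second, a lower bound on $q$ is
implicit, since the right-hand side of \eqref{eq:MM} vanishes at
$nc=\delta$ and is negative for $nc<\delta$. The condition $q\ge1$
holds as soon as $nc\ge2\delta$, and any other positive threshold only
changes $C$. Our own bound, Theorem~\ref{th:main}, has no such
restriction.

The original proof expands the entries of $\M$, bounds the spacings of
the sample and estimates several quadrature errors. It treats the
indices $i\le n^{3/4}$ separately, through a local analysis of both
$\beta$ and $\bbeta$ at the origin, and handles the other indices with
a surrogate linear system. None of these steps is needed below. We keep
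its outer frame, which is to subtract consecutive equations and finish
with a discrete Gronwall argument. That frame is classical for Volterra
equations of the first kind \citep{Linz}.

Several other ingredients are known. The integral equation for $\beta$
and its differentiated form go back to \citet{Gomes}. \citet{CHN}
exploit the fact that, in quantile space, the allocation rule of a
position auction does not depend on $F$, although their analysis covers
first-price and all-pay payments and not the GSP auction. Breaking ties
with an auxiliary uniform variable is a standard device, see for
instance \citet[Appendix~B]{CCW}. Averaging an integral equation over
intervals is the piecewise constant Galerkin method, which \citet{BDD}
analyzed for smooth convolution kernels that do not vanish on the
diagonal. What we add is the observation that \eqref{eq:linear} is
exactly such a scheme, and the error analysis that follows from it. We
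know of no other proof of Theorem~\ref{th:MM} besides the original one.

The only result we use without proof is the inequality of \citet{DKW},
on which the original proof also relies. With the constant of
\citet{Massart}, it states that for all $n\ge1$ and $\lambda>0$,
\begin{equation}
\label{eq:dkw}
\Pr\Big(\sup_v|\h F(v)-F(v)|>\lambda\Big)\le2e^{-2n\lambda^2}.
\end{equation}

\section{EQUILIBRIA IN QUANTILE SPACE}
\label{sec:quantile}

In this section we express the equations for $\beta$ and $\bbeta$ with
a common kernel and record its properties.

\subsection{AVERAGING IDENTITY}

Let $Q=F^{-1}$ and $b=\beta\circ Q$, so that $b\colon[0,1]\to[0,1]$ is
continuous and increasing. Let $I_i=(\frac{i-1}n,\frac in]$, and let
$\h Q$ and $\h b$ be the step functions equal to $v_i$ and $\bbeta_i$,
respectively, on $I_i$. Define the polynomials
\begin{align*}
z(x)&=\sum_{s=1}^{N}c_s\coeff(1-x)^{s-1}x^{N-s},\\
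K(x,t)&=\sum_{s=1}^{N-1}c_s\coeff(1-x)^{s-1}(N-s)\,t^{N-s-1}.
\end{align*}

\begin{proposition}
\label{prop:average}
For all $x\in[0,1]$ and all $i\in\{1,\dots,n\}$,
\begin{gather}
\int_0^x\big[K(x,t)b(t)-z'(t)Q(t)\big]\,dt=0,\label{eq:cont}\\
\int_{I_i}R(x)\,dx=0,\quad\text{where}\quad
R(x)=\int_0^x\big[K(x,t)\h b(t)-z'(t)\h Q(t)\big]\,dt.\label{eq:disc}
\end{gather}
\end{proposition}

\begin{proof}
Let $(H,Q_H)$ be $(F,Q)$ or $(\h F,\h Q)$. Give each advertiser an
independent uniform quantile $X\in(0,1]$ and the valuation $Q_H(X)$,
and rank the advertisers by quantile. The valuations then have
distribution $H$ and are ranked in decreasing order. Ties are broken
uniformly, because the quantiles of tied advertisers are exchangeable.

Fix an advertiser with quantile $x$. For $t\le x$, the probability that
$s-1$ rivals have quantiles above $x$ and the others below $t$ is
$\coeff(1-x)^{s-1}t^{N-s}$. Taking $t=x$ shows that she expects $z(x)$
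clicks. Differentiating in $t$ shows that, if she is charged $g(t)$ per
click when the next quantile is $t$, she expects to pay
$\int_0^xK(x,t)g(t)\,dt$. Moreover, $y<Q_H(t)$ if and only if $H(y)<t$,
so Fubini's theorem gives
\begin{equation}
\label{eq:fubini}
\int_0^xz'(t)Q_H(t)\,dt=Q_H(x)z(x)-\int_0^{Q_H(x)}z(H(y))\,dy .
\end{equation}

For $H=F$ we have $A_F=z\circ F$, so \eqref{eq:cont} is the identity
\eqref{eq:myerson} at $v=Q(x)$.

For $H=\h F$, the quantile of an advertiser with valuation $v_i$ is
uniform on $I_i$. Therefore
\[
(\M\bbeta)_i=n\int_{I_i}\int_0^xK(x,t)\h b(t)\,dt\,dx
\qquad\text{and}\qquad A_{\h F}(v_i)=n\int_{I_i}z(x)\,dx .
\]
Away from the sample points no tie is possible and
$A_{\h F}=z\circ\h F$. The average of \eqref{eq:fubini} over $I_i$ is
thus $\uu_i$, and $n\int_{I_i}R=(\M\bbeta-\uu)_i=0$.
\end{proof}

\subsection{KERNEL PROPERTIES}

For $x\in(0,1]$ and bounded measurable $g$, define
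\[
w(x)=K(x,x),\qquad a(x)=\frac{z'(x)}{w(x)},\qquad
Tg(x)=-\frac1{w(x)}\int_0^x\partial_xK(x,t)\,g(t)\,dt .
\]
The term $s=1$ shows that $w>0$ on $(0,1]$. Differentiating
\eqref{eq:cont} and the definition of $R$, we obtain
\begin{equation}
\label{eq:second}
b=aQ+Tb\qquad\text{and}\qquad R'=w\,(\h b-T\h b-a\h Q).
\end{equation}
The first identity holds on $(0,1]$ and the second away from the points
$i/n$. Although $w$ may vanish at $0$, the next lemma shows that $a$
and $T$ remain well behaved there.

\begin{lemma}
\label{lem:kernel}
The function $w$ is nondecreasing. Moreover, there is a constant
$L\ge1$, depending only on $N$ and $c_1,\dots,c_S$, such that
\begin{enumerate}
\item[(i)] $|Tg(x)|\le L\int_0^x|g|$ for every bounded measurable $g$;
\item[(ii)] $a$ and $Tb$ are $L$-Lipschitz on $(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\coeff(N-s)=(N-1)\binom{N-2}{s-1}$, we have
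$w(x)=(N-1)\,\mathbb E[c_{1+B}]$, where $B$ counts how many of $N-2$
independent uniform variables exceed $x$. As $B$ is nonincreasing in
$x$ and $c_s$ is nonincreasing in $s$, the function $w$ is
nondecreasing.

Let $S'=\min(S,N-1)$ and $m=N-1-S'$. Then $K(x,t)=t^mK_0(x,t)$ for a
polynomial $K_0$, and $K_0(x,x)>0$ on $[0,1]$: all its terms are
nonnegative, the term $s=1$ is positive for $x>0$, and the term $s=S'$
is positive at $x=0$. Since $x^m$ also divides $z'(x)$, the function
$a$ extends smoothly to $[0,1]$. Likewise,
\[
Tg(x)=\int_0^x(t/x)^m\,k(x,t)\,g(t)\,dt,\qquad
k(x,t)=-\frac{\partial_xK_0(x,t)}{K_0(x,x)},
\]
where $k$ is smooth on $[0,1]^2$. This gives (i) for any
$L\ge\|k\|_\infty$. Taking $g=b$, which is continuous and bounded by
$1$, and differentiating gives
$|(Tb)'|\le(m+1)\|k\|_\infty+\|\partial_xk\|_\infty$. Let $L$ be the
largest of this number, $\|a'\|_\infty$ and $1$.
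\end{proof}

\section{CONVERGENCE ANALYSIS}
\label{sec:convergence}

Fix the sample and let $\e=\sup_v|\h F(v)-F(v)|$. At $v_i$, the
function $F$ is continuous while $\h F$ jumps from $\frac{i-1}n$ to
$\frac in$. Therefore
\begin{equation}
\label{eq:close}
|F(v_i)-x|\le\e\quad\text{for all }x\in I_i,
\qquad\text{and}\qquad \e\ge\frac1{2n}.
\end{equation}
Let $\wt b$ be the step function equal to $\beta(v_i)$ on $I_i$. We
first show that these true bids nearly solve the empirical equation.

\begin{lemma}
\label{lem:consistency}
On $(0,1]$, we have $|\wt b-T\wt b-a\h Q|\le4L\e$.
\end{lemma}

\begin{proof}
Let $x\in I_i$ and $y=F(v_i)$. By \eqref{eq:second},
$\wt b(x)=b(y)=a(y)v_i+Tb(y)$, and so
\[
(\wt b-T\wt b-a\h Q)(x)
=[a(y)-a(x)]\,v_i+[Tb(y)-Tb(x)]+T(b-\wt b)(x).
\]
By \eqref{eq:close} and Lemma~\ref{lem:kernel}(ii), each of the first
two terms is at most $L\e$ in absolute value. For the third, extend $b$
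by $0$ to the left of $[0,1]$ and by $1$ to the right. By monotonicity
and \eqref{eq:close}, both $b(t)$ and $\wt b(t)$ lie between $b(t-\e)$
and $b(t+\e)$. Hence
\[
\int_0^1|b-\wt b|\le\int_0^1[b(t+\e)-b(t-\e)]\,dt
=\int_{1-\e}^{1+\e}b-\int_{-\e}^{\e}b\le2\e,
\]
and Lemma~\ref{lem:kernel}(i) bounds the third term by $2L\e$.
\end{proof}

Combining this lemma with the averaging identity gives an error bound
for each individual sample.

\begin{proposition}
\label{prop:stability}
Suppose that $\bbeta_i\ge0$ and $\Delta\bbeta_i\le\eta$ for all $i$.
Then
\[
\max_i|\bbeta_i-\beta(v_i)|\le e^{6L}(\eta+24L\e).
\]
\end{proposition}

\begin{proof}
Note that $\eta\ge\bbeta_1\ge0$. If $n<6L$, the claim is immediate,
since $0\le\bbeta_i\le n\eta\le6L\eta$ and
$0\le\beta(v_i)\le1\le12L\e$ by \eqref{eq:close}. Assume then that
$n\ge6L$.

The function $d=\h b-\wt b$ takes the value $d_i=\bbeta_i-\beta(v_i)$
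on $I_i$. By \eqref{eq:second},
$R'/w=d-Td+(\wt b-T\wt b-a\h Q)$. Lemmas~\ref{lem:kernel}(i)
and~\ref{lem:consistency} thus give, almost everywhere on $(0,i/n]$,
\begin{equation}
\label{eq:pointwise}
\Big|d-\frac{R'}{w}\Big|\le r_i:=4L\e+\frac Ln\sum_{j=1}^i|d_j| .
\end{equation}

We remove $R'$ by averaging. Set $I_0=\emptyset$ and $d_0=0$, and let
$\phi_i(x)=\max(0,1-|nx-(i-1)|)$ on $[0,1]$. This tent function has
slope $n$ on $I_{i-1}$, slope $-n$ on $I_i$, and vanishes on the other
intervals. Since $R$ is Lipschitz and $R(0)=\phi_i(1)=0$, integration
by parts and \eqref{eq:disc} give
\[
\int_0^1\phi_iR'=n\int_{I_i}R-n\int_{I_{i-1}}R=0 .
\]
Averaging \eqref{eq:pointwise} with the weight $\phi_iw$ therefore
yields
\begin{equation}
\label{eq:two}
|\theta_id_{i-1}+(1-\theta_i)d_i|\le r_i,\qquad\text{where}\quad
\theta_i=\frac{\int_{I_{i-1}}\phi_iw}{\int_0^1\phi_iw}.
\end{equation}
Here $\theta_1=0$. For $i\ge2$ we have $0\le\theta_i\le\frac12$,
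because $\phi_i$ is symmetric about $\frac{i-1}n$ and $w$ is
nondecreasing.

Since $\beta$ is increasing, $d_i-d_{i-1}\le\Delta\bbeta_i\le\eta$ for
$i\ge2$. Thus \eqref{eq:two} gives, for all $i$,
\[
d_i\le r_i+\theta_i(d_i-d_{i-1})\le r_i+\eta/2 .
\]
As $r_i$ is nondecreasing in $i$, we also have $d_{i-1}\le r_i+\eta/2$,
and a second use of \eqref{eq:two} gives
\[
(1-\theta_i)d_i\ge-r_i-\theta_id_{i-1}\ge-\tfrac32r_i-\tfrac14\eta .
\]
Since $1-\theta_i\ge\frac12$, we conclude that $|d_i|\le3r_i+\eta/2$.
The coefficient of $|d_i|$ in $3r_i$ is $3L/n\le\frac12$, so
\[
|d_i|\le\eta+24L\e+\frac{6L}n\sum_{j=1}^{i-1}|d_j| .
\]
By induction on $i$,
$|d_i|\le(\eta+24L\e)(1+6L/n)^{i-1}\le e^{6L}(\eta+24L\e)$.
\end{proof}

It remains to account for the randomness of the sample.

\begin{theorem}
\label{th:main}
In the model of Section~\ref{sec:model}, let $n\ge1$ and
$\delta\in(0,1)$. Outside an event of probability at most $\delta$,
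every sample for which Assumption~\ref{as:incr} holds satisfies
\[
\max_i|\h\beta(v_i)-\beta(v_i)|\le
e^{6L}\,\frac{C_0+17L\sqrt{\log(2/\delta)}}{\sqrt n},
\]
where $L$ depends only on $N$ and $c_1,\dots,c_S$.
\end{theorem}

\begin{proof}
By \eqref{eq:dkw}, $\e\le\sqrt{\log(2/\delta)/(2n)}$ with probability
at least $1-\delta$. Apply Proposition~\ref{prop:stability} with
$\eta=C_0/\sqrt n$ and use $24/\sqrt2<17$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:MM}]
By Assumptions~\ref{as:dens} and~\ref{as:smooth}, $F$ is atomless and
strictly increasing and $\beta$ is continuous, so
Theorem~\ref{th:main} applies. Both $1$ and $\sqrt{\log(2/\delta)}$ are
at most $(\log(2/\delta)/\log2)^{N/2}$. Define $C>0$ by
$e^C=e^{6L}(C_0+17L)(\log2)^{-N/2}$. The error is then at most
$e^C\log(2/\delta)^{N/2}/\sqrt n$, which implies \eqref{eq:MM} for any
$q\ge1$.\footnote{Our $q$ is the quantity $q(n,\delta/2)$ in the
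statement proved in Appendix~F of \citet{MM}. Their main text prints
$q(n,2/\delta)$. Only $q\ge1$ is used here, so the argument applies to
either expression.}
\end{proof}

The proof also covers the case where $\beta$ merely solves
\eqref{eq:cont} and is not increasing. Under Assumptions~\ref{as:dens}
and~\ref{as:smooth}, $b$ is bounded and $\Lambda$-Lipschitz with
$\Lambda=\|\beta'\|_\infty/c$. The two uses of monotonicity are then
replaced by $|b-\wt b|\le\Lambda\e$ and
$d_i-d_{i-1}\le\eta+2\Lambda\e$, which follow from \eqref{eq:close}.
In that case the constants also depend on $\Lambda$ and
$\|\beta\|_\infty$.

\section{CONCLUSION}

We proved the convergence of empirical GSP bids by identifying their
defining system with an averaged form of the continuous equilibrium
equation. The error is controlled by two quantities, the uniform
distance between $\h F$ and $F$ and the largest increment of the
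empirical bids, and the resulting rate is $O(1/\sqrt n)$. Of
Assumptions~\ref{as:dens} and~\ref{as:smooth}, only the continuity and
strict monotonicity of $F$ and the continuity of $\beta$ are used.
Assumption~\ref{as:incr} remains a hypothesis, as in the original
theorem. A natural next step is to determine the distributions for
which it holds with high probability.

\appendix

\section{CLOSED FORM OF THE LINEAR SYSTEM}
\label{sec:closed}

This appendix is not used in the proof. It confirms that
\eqref{eq:linear} is the system of \citet[Propositions~3 and~4]{MM}.
Let $\F_i=i/n$, $\G_i=1-\F_i$, $p=N-s$ and $v_0=0$. Write
$A_{\h F}=\sum_sc_s\h z_s$, where $\h z_s(v)$ is the probability that
valuation $v$ obtains slot $s$.

For $j<i$, the quantile representation in the proof of
Proposition~\ref{prop:average} gives
\[
\M_{ij}(s)=n\coeff(\F_j^p-\F_{j-1}^p)\int_{I_i}(1-x)^{s-1}dx
=-\coeff\frac{n(\F_j^p-\F_{j-1}^p)(\G_i^s-\G_{i-1}^s)}{s}.
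\]
If $j$ rivals have valuations below $v_i$, $k$ have valuations above it
and the others are tied with it, then the position of an advertiser
with valuation $v_i$ is uniform on $\{k+1,\dots,N-j\}$. Hence
\[
\h z_s(v_i)=\sum_{j=0}^{N-s}\sum_{k=0}^{s-1}
\binom{N-1}{j,\,k,\,N-1-j-k}
\frac{\F_{i-1}^j\G_i^k}{(N-j-k)\,n^{N-1-j-k}} .
\]
When she is in position $s$, the next advertiser is tied with her
exactly when $j\le N-s-1$. Thus $\M_{ii}(s)$ is the same sum restricted
to these values of $j$. Finally, on $(v_{j-1},v_j)$ the function
$\h z_s$ is constant and equal to
$\h z_s^-(v_j):=\coeff\F_{j-1}^p\G_{j-1}^{s-1}$, so that
\[
\uu_i=\sum_{s=1}^Sc_s\Big(\h z_s(v_i)\,v_i
-\sum_{j=1}^i\h z_s^-(v_j)(v_j-v_{j-1})\Big).
\]
The formula for $\uu_i$ printed in their Proposition~4 omits the hat on
the first $z_s$ and attaches $c_s$ to the first term only. The
expression above is the one their proof works with (see their
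Proposition~11).

\end{document}
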